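\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Prop}[Theorem]{Proposition}
\newtheorem{Cor}[Theorem]{Corollary}
\newtheorem{Ex}[Theorem]{Example}
\newenvironment{Example}{\begin{Ex}\upshape}{\end{Ex}}
\renewcommand{\subsection}[1]{\par\medskip\noindent{\bf #1.}}

\newcommand{\calC}{\mathcal C}
\newcommand{\calH}{\mathcal H}
\newcommand{\calP}{\mathcal P}
\newcommand{\calX}{\mathcal X}
\newcommand{\calY}{\mathcal Y}
\newcommand{\RRR}{\mathbb R}
\newcommand{\Expect}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Clin}{\calC^{\mathrm{lin}}}
\newcommand{\eop}{\hfill$\Box$\par\medskip}

\title{The Limits of Bayes and MDL in Regression and Classification\\ with Arbitrary Inputs}
\author{Claude}
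\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If a countable model class contains the truth, Bayes and MDL predictions converge almost surely, however the inputs are generated. We determine how far this extends. Consider linear Gaussian regression or logistic classification with inputs in the unit ball and a Borel parameter set. We show that a convergent predictor which uses the outputs only through the likelihood function exists if and only if the parameter set is countable or lies on one line. Likewise, no prior or code makes Bayes or MDL converge when fitting $ax+b$ with real coefficients. Other predictors do converge in these problems. For an arbitrary class, a very weak form of consistency on fixed input sequences already implies that some predictor converges almost surely under every input mechanism. This happens exactly when the class can be approximated online by a countable one. For continuously parametrized classes, the condition is separability in the uniform Hellinger metric.
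\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Bayesian methods for regression and classification need no model of the inputs, since the rule that generates them cancels from the likelihood. One would therefore hope that their predictions converge to the truth whatever this rule is. For which model classes is this so? And for which classes can any method achieve it?

For \emph{discrete}, that is countable, classes the answer is known. Extending the theorem of Solomonoff \cite{Solomonoff}, Poland and Hutter \cite{PH} proved that the Bayes mixture and the minimum description length (MDL) predictors have finite expected total Hellinger loss on arbitrary inputs, provided that the true model is in the class. Hence the individual predictions converge almost surely. Their running example is the class of straight lines with rational coefficients, and they close by weighing how serious the restriction to discrete classes is.

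For \emph{continuous} classes, the usual results bound a cumulative loss by a quantity that grows with the sample size, or assume i.i.d.\ data \cite{ClarkeBarron,BarronCover}. A growing bound permits infinitely many large errors. Indeed, Lai and Wei \cite{LaiWei} gave adaptively chosen inputs on which least squares converges to a wrong line, and related designs yield lower bounds for parameter estimation \cite{Khamaru,Lattimore}. These results leave open whether a better prior or code restores convergence of the predictions. Other known failures of Bayes and MDL involve misspecification \cite{GL,GvO} or a specially constructed class of processes \cite{Ryabko}. Closest in spirit to our negative result is the example of Robins and Ritov \cite{RobinsRitov}, see also \cite{Ritov}. It concerns uniform consistency in an infinite-dimensional model, and the successful estimator uses the known sampling design. In our setting two parameters suffice, the failure occurs at a fixed true model, and the successful predictor knows nothing about the design.

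On the positive side, consistency under arbitrary inputs is known for continuous regression functions \cite{KPS}, and bounds on the total number of $\eps$-errors are known for linear models \cite{HeZhouGu}. For noise-free classification, various notions of learning with finitely many errors are characterized in \cite{Littlestone,Bousquet,WuSanthanam,Lu}. Kosoy \cite{Kosoy} and Appel and Kosoy \cite{AppelKosoy} showed how to predict when a model only specifies a convex set of distributions, and we shall adapt their method.

In this paper we first prove a converse of the theorem of Poland and Hutter. In linear models, apart from parameter sets that lie on one line, countability is \emph{necessary} for the convergence of Bayes, of MDL, and of every other method based on the likelihood (Theorem \ref{thMain}). We then characterize the classes on which convergence is possible at all (Theorems \ref{thEquiv} and \ref{thSep}). They include all the linear models with bounded inputs, and in finite dimension it even suffices to select a single model at each step (Theorem \ref{thStatic}). Section \ref{secReg} develops these results for regression. Section \ref{secClass} transfers them to classification, and Section \ref{secConc} discusses their scope.

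%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Regression}\label{secReg}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We use the online framework of \cite{PH}. At time $t$ the learner sees an input $x_t$, announces a density, and then sees the output $y_t$. Computation is not restricted.

\subsection{Setup}
Let $\calX$ be a measurable space, $\calY=\RRR$, and $\calP$ the set of probability densities on $\calY$ with the Hellinger distance
\[
h(p,q)=\Big(\int(\sqrt p-\sqrt q)^2\,dy\Big)^{1/2}\le\sqrt2 .
\]
The space $(\calP,h)$ is separable. The total variation distance is at most $h$, and $h^2$ is subadditive over independent products. A \emph{model} is a measurable map $\nu:\calX\to\calP$, and a \emph{class} $\calC$ is any set of models. The \emph{uniform Hellinger metric} is
\[
d(\mu,\nu)=\sup_{x\in\calX}h(\mu(x),\nu(x)).
\]

Data are generated by a true model $\mu\in\calC$ and an \emph{input mechanism}, which chooses $x_t$ from the past data and its own randomness. Formally, there is a filtration $(\mathcal F_t)$ such that $x_{1:t}$ and $y_{<t}$ are $\mathcal F_t$-measurable and $y_t$ has conditional density $\mu(x_t)$ given $\mathcal F_t$. Deterministic input sequences are called \emph{fixed inputs}.

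A \emph{predictor} $\psi$ maps $(x_{1:t},y_{<t})$ measurably to a density $\psi_t$. Its error is
\[
h_t=h(\psi_t,\mu(x_t)).
\]
We say that $\psi$ \emph{converges on $\calC$} almost surely (a.s.), or in probability, if $h_t\to0$ in that sense for every $\mu\in\calC$ and every mechanism. It is \emph{consistent on fixed inputs} if $h_t\to0$ in probability for every $\mu\in\calC$ and all fixed inputs.

\begin{Example}\label{ex1}
Let $p_z$ be the density of $N(z,1)$, let $\calH$ be a real separable Hilbert space, and let $\calX\subset\calH$ be bounded. A set $\Theta\subset\calH$ defines the \emph{linear class}
\[
\calC_\Theta=\{\mu_\theta:\theta\in\Theta\},\qquad \mu_\theta(x)=p_{\ip\theta x}.
\]
Taking $\Theta=\calH=\RRR^2$ and inputs $(x,1)$ with $x\in[-1,1]$ gives the class $\Clin$ of models $ax+b+N(0,1)$. This is the example of \cite{PH}, with bounded inputs and with real instead of rational coefficients.
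\end{Example}

With a view to classification, we isolate the two properties of $p_z$ that our theorems use.
\begin{itemize}
\item[(P1)] $p_z(y)=e^{zy-\Lambda(z)}p_0(y)$, where $p_0>0$ and $\Lambda$ is smooth with $0<\Lambda''\le1$.
\item[(P2)] If $Y$ is the sum of $n$ independent draws from $p_z$, then the laws of $Y$ and $Y+j$ have Hellinger distance at most $C|j|/\sqrt n$. The constant $C$ is uniform for $z$ in bounded sets.
\end{itemize}
Here $\Lambda(z)=z^2/2$ and $C=1/2$. Under (P1) we have $\int\sqrt{p_zp_{z'}}=\exp\big(\Lambda(\frac{z+z'}2)-\frac{\Lambda(z)+\Lambda(z')}2\big)$, and therefore
\begin{equation}\label{eqLip}
h(p_z,p_{z'})\le\tfrac12|z-z'|.
\end{equation}

We also need the criterion of Kabanov, Liptser and Shiryaev \cite[Chapter VII, \S6]{Shiryaev}. Let $P$ and $Q$ be laws of a sequence of observations with conditional densities $f_t$ and $g_t$, where $g_t>0$ whenever $f_t>0$. Then
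\begin{equation}\label{eqKLS}
\sum_t h^2(f_t,g_t)<\infty\quad P\text{-a.s.}\qquad\Longrightarrow\qquad P\ll Q.
\end{equation}

\subsection{Likelihood-Based Predictions}
In a linear class, under any mechanism, the likelihood of $\theta$ before step $t$ is proportional to
\[
\exp\Big(\ip\theta{T_t}-\sum_{l<t}\Lambda(\ip\theta{x_l})\Big),\qquad\text{where}\quad T_t=\sum_{l<t}y_lx_l .
\]
We call a predictor \emph{likelihood-based} if $\psi_t$ is a measurable function of $(x_{1:t},T_t)$. This includes the Bayes mixture, tempered posteriors, penalized maximum likelihood, and static and normalized dynamic MDL, all taken over linear models. The prior or penalty may be discrete or continuous, need not be confined to $\Theta$, and may depend on $t$ and on all inputs seen so far.

\begin{Theorem}\label{thMain}
Let $\calX$ be the closed unit ball of $\calH$, and let $\Theta\subset\calH$ be a nonempty Borel set. The following are equivalent.
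\begin{itemize}
\item[(i)] Some likelihood-based predictor converges a.s.\ on $\calC_\Theta$.
\item[(ii)] Some likelihood-based predictor converges in probability on $\calC_\Theta$.
\item[(iii)] $\Theta$ is countable or is contained in an affine line.
\end{itemize}
If (iii) fails, then there are a true parameter $\theta_0\in\Theta$, a mechanism, deterministic times $\tau_1<\tau_2<\dots$ and $c>0$ such that every likelihood-based predictor which is consistent on fixed inputs satisfies
\begin{equation}\label{eqFail}
\Prob(h_{\tau_m}\ge c)\to1\qquad(m\to\infty).
\end{equation}
\end{Theorem}

Thus a single mechanism defeats all likelihood-based predictors that do not already fail on fixed inputs. The class $\Clin$ offers the mechanism fewer inputs than the unit ball, but the conclusion is the same.

\begin{Theorem}\label{thLines}
No likelihood-based predictor converges in probability on $\Clin$. More precisely, the last assertion of Theorem \ref{thMain} holds for $\Clin$, and $\theta_0$ may be any line.
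\end{Theorem}

The proofs use a family of wrong parameters $\theta_s$, indexed by sign sequences $s\in\{-1,+1\}^{\mathbb N}$. The mechanism chooses the signs one at a time, leaning slightly towards the sign that the noise happens to favor. The data then look as if they came from $\theta_s$ on fixed inputs. This kind of steering goes back to the example in \cite{LaiWei}. Occasionally the mechanism presents a test input $x^*$, on which $\theta_0$ and $\theta_s$ differ clearly. The test outputs would eventually expose $\theta_s$ to anyone who looked at them separately. We shall show that their contribution to $T_t$ cannot be detected, even by a predictor that knows all the inputs.

\subsection{Decoy Systems}
Fix $\theta_0\in\Theta$. A \emph{decoy system} consists of a test input $x^*\in\calX$, integers $n_k\ge2$ and $n'_k\ge0$, numbers $\Delta_k\in(0,1]$, and the following objects for each sign sequence $s$:
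\begin{itemize}
\item a parameter $\theta_s=\theta_0+v_s\in\Theta$, depending continuously on $s$;
\item inputs $A_k\in\calX$ depending only on $s_{<k}$, and inputs $A'_k\in\calX$ depending only on $s_{1:k}$.
\end{itemize}
If $n'_k=0$, the primed terms are omitted. We require four conditions.
\begin{itemize}
\item[(D1)] $\ip{v_s}{x^*}\ne0$ for all $s$.
\item[(D2)] $\sum_k\big(n_k^2\Delta_k^4+n_k\Delta_k^3\big)<\infty$.
\item[(D3)] $\sum_k\big(n_k(\ip{v_s}{A_k}-s_k\Delta_k)^2+n'_k\ip{v_s}{A'_k}^2\big)<\infty$ for all $s$.
\item[(D4)] For every $\gamma>0$ there is $K$ such that for every $s$ there are integers $i_k,i'_k$ with
\[
x^*=\sum_{k\le K}(i_kA_k+i'_kA'_k),\qquad
\sum_{k\le K}\Big(\frac{i_k^2}{n_k}+\frac{(i'_k)^2}{n'_k}\Big)\le\gamma^2 .
\]
\end{itemize}

\begin{Prop}\label{propDecoy}
If there is a decoy system for $\theta_0$, then the last assertion of Theorem \ref{thMain} holds with this $\theta_0$.
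\end{Prop}

\noindent{\em Proof.}
The mechanism works in rounds. Round $k$ begins with a block of $n_k$ copies of $A_k$. Put
\[
z_k=\ip{\theta_0}{A_k},\qquad L_k^\pm=\prod_y\frac{p_{z_k\pm\Delta_k}(y)}{p_{z_k}(y)},
\]
where the product is over the outputs of this block. The mechanism draws
\begin{equation}\label{eqSign}
s_k=\pm1\quad\text{with probability}\quad \frac{L_k^\pm}{L_k^++L_k^-},
\end{equation}
and finishes the round with a second block, of $n'_k$ copies of $A'_k$.

Choose $K_1<K_2<\dots$ with $K_m\ge m^4$ such that (D4) holds with $\gamma=m^{-2}$ and $K=K_m$. After round $K_m$, the mechanism presents $x^*$ once. The time $\tau_m$ of this test is deterministic. The entire input sequence is a function of $s$. All arguments $z$ of $p_z$ below lie in one bounded set, so all constants are uniform.

We compare four joint laws of the signs and the outputs. The table shows how each part is generated. The last law $\Prob$ is the actual one.
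\[
\begin{array}{c|cccc}
 &\text{signs}&\text{first blocks}&\text{second blocks}&\text{tests}\\\hline
P_1&\text{uniform, drawn in advance}&\theta_s&\theta_s&\theta_s\\
P_2&\text{uniform, drawn in advance}&\theta_s&\theta_s&\theta_0\\
P_3&\text{uniform, drawn in advance}&p_{z_k+s_k\Delta_k}&\theta_0&\theta_0\\
\Prob&\text{by (\ref{eqSign})}&\theta_0&\theta_0&\theta_0
\end{array}
\]
Let $\psi$ be likelihood-based and consistent on fixed inputs. We show that under each of the four laws
\begin{equation}\label{eqWrong}
h\big(\psi_{\tau_m},\mu_{\theta_s}(x^*)\big)\to0\quad\text{in probability}.
\end{equation}

\emph{Under $P_1$.} Given $s$, the inputs are fixed and the true parameter is $\theta_s$. So (\ref{eqWrong}) holds conditionally on every $s$.

\emph{Under $P_2$.} Condition on $s$. Index the blocks before time $\tau_m$ by $l$, and write $X_l$, $N_l$, $Y_l$ and $I_l$ for the input, the length, the sum of the outputs, and the coefficient from (D4). Then
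\[
T_{\tau_m}=U+Sx^*,\qquad U=\sum_lY_lX_l,
\]
where $S$ is the sum of the $m-1$ earlier test outputs. The $Y_l$ are independent of each other and of $S$, and they have the same laws under $P_1$ and $P_2$. For a fixed value $b$ of $S$, (D4) gives
\[
U+bx^*=\sum_l(Y_l+bI_l)X_l .
\]
By (P2), the total variation distance between the laws of $U+bx^*$ and $U$ is at most
\[
C|b|\Big(\sum_lI_l^2/N_l\Big)^{1/2}\le C|b|\,m^{-2}.
\]
Under both $P_1$ and $P_2$ we have $\Expect|S|=O(m)$. Hence both laws of $T_{\tau_m}$ are within $O(1/m)$ of the law of $U$. Given $s$, the prediction $\psi_{\tau_m}$ is a function of $T_{\tau_m}$. So (\ref{eqWrong}) holds under $P_2$ for every $s$, and by dominated convergence also unconditionally.

\emph{Under $P_3$.} Given $s$, the outputs are independent under $P_2$ and $P_3$. The squared Hellinger distances between their marginals are summable by (\ref{eqLip}) and (D3). Thus $P_3\ll P_2$ by (\ref{eqKLS}), and absolute continuity preserves convergence in probability.

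\emph{Under $\Prob$.} Reveal the variables in the order in which the mechanism produces them, treating each block as one observation. Under $P_3$, the sign $s_k$ is independent of everything before round $k$. Hence, given the past, the first block of round $k$ has density $L_k=\frac12(L_k^++L_k^-)$ under $P_3$ relative to $\Prob$. By Bayes' rule, the conditional law of $s_k$ under $P_3$ is then exactly (\ref{eqSign}). So the conditional laws under $P_3$ and $\Prob$ differ only at the first blocks.

For $\sigma,\sigma'\in\{\pm1\}$, the conditional $\Prob$-expectation of $L_k^\sigma L_k^{\sigma'}$ is
\begin{align*}
&\exp\Big(n_k\big[\Lambda(z_k+\sigma\Delta_k+\sigma'\Delta_k)-\Lambda(z_k+\sigma\Delta_k)-\Lambda(z_k+\sigma'\Delta_k)+\Lambda(z_k)\big]\Big)\\
&\qquad=\exp\Big(\sigma\sigma'n_k\Delta_k^2\Lambda''(z_k)+O(n_k\Delta_k^3)\Big).
\end{align*}
When we expand the exponential and average over $\sigma$ and $\sigma'$, the terms linear in $n_k\Delta_k^2$ cancel. The conditional squared Hellinger distance for this block is therefore
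\[
\Expect(\sqrt{L_k}-1)^2\le\Expect L_k^2-1=O(n_k^2\Delta_k^4+n_k\Delta_k^3).
\]
By (D2) and (\ref{eqKLS}) we get $\Prob\ll P_3$, so (\ref{eqWrong}) holds under $\Prob$.

By (D1) and compactness of the space of sign sequences, there is $c>0$ such that $h(\mu_{\theta_s}(x^*),\mu_{\theta_0}(x^*))\ge2c$ for all $s$. Together with (\ref{eqWrong}) this gives (\ref{eqFail}).
\eop

For Gaussian noise the proposition remains true if $\psi_t$ may also use $\sum_{l<t}y_l^2$. It thus covers likelihood methods with unknown variance. Only the step from $P_1$ to $P_2$ changes. Fix the earlier test outputs, with sum $b$ and sum of squares $b'$. The additional statistic at time $\tau_m$ equals
\[
\sum_l\frac{(Y_l+bI_l)^2}{N_l}+\chi+D,\qquad
D=b'-2b\sum_l\frac{I_lY_l}{N_l}-b^2\sum_l\frac{I_l^2}{N_l},
\]
where $\chi$ is the residual sum of squares within the blocks. It is independent of the $Y_l$ and is chi-square with at least $m^4$ degrees of freedom. Its density is unimodal and $O(m^{-2})$ for $m\ge2$, so deleting $D$ costs $O(m^{-2}\Expect|D|)$ in total variation. Since $\sum_lI_lY_l/N_l$ has mean $\ip{\theta_s}{x^*}$ and variance at most $m^{-4}$, averaging over the tests gives $\Expect|D|=O(m)$. Once $D$ is deleted, both statistics are functions of $\chi$ and the $Y_l+bI_l$, and the previous bound applies.

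\subsection{Proof of Theorem \ref{thMain}}
Clearly (i) implies (ii). The last assertion shows that (ii) implies (iii). To prove that assertion, we assume that (iii) fails and construct a decoy system.

An uncountable Borel set contains a homeomorphic copy $\Gamma$ of the Cantor set \cite[Theorem 13.6]{Kechris}. If some nonempty clopen subset of $\Gamma$ lies on a line, replace $\Gamma$ by this subset and take $\theta_0\in\Theta$ off that line. Otherwise take any $\theta_0\in\Theta$. In both cases, every nonempty clopen subset of $V=\Gamma-\theta_0$ contains two linearly independent vectors. After shrinking $V$ to a clopen neighborhood of a nonzero point, there is a unit vector $x^*$ with $\ip v{x^*}>0$ on $V$. This will give (D1). Let $R=\max_{v\in V}\|v\|$.

Group the rounds into consecutive stages indexed by $q=2,4,8,\dots$, where stage $q$ consists of $q^3$ rounds. We construct nested nonempty clopen sets $V_\sigma\subset V$ for finite sign sequences $\sigma$, starting with $V$ for the empty sequence. Let round $k$ belong to stage $q$, and suppose that $V_\sigma$ is given for all $\sigma$ of length $k-1$.

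For each such $\sigma$, choose linearly independent $v_{\sigma+},v_{\sigma-}\in V_\sigma$ and a vector $a_\sigma\in\calH$ with $\ip{v_{\sigma\pm}}{a_\sigma}=\pm1$. Take an integer $M\ge2^kq$ with $M\ge\max_\sigma\|a_\sigma\|$. For $s_{<k}=\sigma$ put
\[
n_k=M^2,\qquad \Delta_k=\frac1{qM},\qquad A_k=\Delta_ka_\sigma .
\]
Write $v=v_{\sigma s_k}$, so that $\ip v{A_k}=s_k\Delta_k$, and define
\[
i_k=s_k\Big\lfloor\frac{M\ip v{x^*}}{q^2}\Big\rfloor,\qquad r_k=\frac{x^*}{q^3}-i_kA_k .
\]
Then $|\ip v{r_k}|\le\Delta_k$. Take a positive integer $J$ with $J\ge\|r_k\|$ for all $2^k$ values of $s_{1:k}$, and put
\[
A'_k=r_k/J,\qquad i'_k=J,\qquad n'_k=q^4J^2 .
\]
Both $A_k$ and $A'_k$ lie in the unit ball. Finally, let $V_{\sigma s_k}\subset V_\sigma$ be a clopen neighborhood of $v$ whose squared diameter is at most $2^{-k}/(n_k+n'_k)$.

Let $v_s$ be the unique point of $\bigcap_kV_{s_{1:k}}$. It depends continuously on $s$, and $\theta_0+v_s\in\Theta$. We have $n_k\Delta_k^2=q^{-2}$ and $n_k\Delta_k^3\le2^{-k}$. Stage $q$ contributes $1/q$ to $\sum_kn_k^2\Delta_k^4$, so (D2) holds. Condition (D3) follows from
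\[
n_k(\ip{v_s}{A_k}-s_k\Delta_k)^2\le2^{-k},\qquad
n'_k\ip{v_s}{A'_k}^2\le2q^4\Delta_k^2+2\cdot2^{-k}\le4\cdot2^{-k}.
\]
Each round of stage $q$ satisfies
\[
i_kA_k+i'_kA'_k=\frac{x^*}{q^3},\qquad
\frac{i_k^2}{n_k}+\frac{(i'_k)^2}{n'_k}\le\frac{R^2+1}{q^4}.
\]
Summing over this stage, with coefficients zero in the earlier stages, gives (D4) with $\gamma^2=(R^2+1)/q$. Proposition \ref{propDecoy} now yields the last assertion.

It remains to show that (iii) implies (i). If $\Theta$ is countable, use the Bayes mixture $\xi$ with positive weights $w_\nu$. As in \cite{PH}, we bound $h^2$ by the Kullback--Leibler divergence and obtain, under any mechanism,
\begin{equation}\label{eqBayes}
\sum_{t\le n}\Expect h_t^2\le\Expect\ln\frac{\mu(y_{1:n}|x_{1:n})}{\xi(y_{1:n}|x_{1:n})}\le\ln w_\mu^{-1}.
\end{equation}
Hence $h_t\to0$ a.s.

Suppose instead that $\Theta\subset\theta_0+\RRR v$, and let $\theta_0+\rho v$ be the true parameter. Put $z_t=\ip{\theta_0}{x_t}$ and $g_t=\ip v{x_t}$. Predict with $\theta_0+\hat\rho_tv$, where $\hat\rho_t$ is the posterior mode for a standard normal prior. This is the zero of
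\[
G_t(r)=\sum_{l<t}g_l\big(y_l-\Lambda'(z_l+rg_l)\big)-r .
\]
The process $G_t(\rho)+\rho$ is a martingale with predictable variation at most $S_t=\sum_{l<t}g_l^2$. On $\{S_\infty<\infty\}$ it is a.s.\ bounded. Since $G_t'\le-1$, so is $\hat\rho_t$, while $g_t\to0$. On $\{S_\infty=\infty\}$ the martingale strong law gives $G_t(\rho)=o(S_t)$. Since $G'_t\le-c'S_t$ on $[\rho-1,\rho+1]$ for some $c'>0$, we get $\hat\rho_t\to\rho$. In both cases $(\hat\rho_t-\rho)g_t\to0$, and (\ref{eqLip}) applies.
\eop

\subsection{Proof of Theorem \ref{thLines}}
We give an explicit decoy system with $n'_k=0$. Put
\[
\Delta_k=\frac1{(k+2)!},\qquad n_k=\frac1{k\Delta_k^2},\qquad u_k=\sum_{j<k}s_j\Delta_j,\qquad u_\infty=\lim_ku_k .
\]
The $n_k$ are increasing integers, and $|u_k|\le1/4$ for $k\le\infty$. Let $A_k=(u_k,1)$, $x^*=(1,1)$ and $v_s=(-1,u_\infty)$. Thus the line $\theta_s$ crosses the line $\theta_0$ at $u_\infty$. Condition (D1) is clear, and (D2) holds since $n_k\Delta_k^2=1/k$. The $k$th term in (D3) is at most $4n_k\Delta_{k+1}^2=4/(k(k+3)^2)$.

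For (D4), fix $K$ and put $r=1-u_{K+1}\in[\frac34,\frac54]$. This is an integer multiple of $\Delta_K$. Let $H_k=\sum_{j\le k}1/j$, and let $r_k$ be $rH_k/H_K$ rounded down to a multiple of $\Delta_k$. Then $r_0=0$ and $r_K=r$, and $m_k=(r_k-r_{k-1})/\Delta_k$ is a nonnegative integer. Since $A_{k+1}-A_k=(s_k\Delta_k,0)$, we have
\[
x^*=A_{K+1}+\sum_{k\le K}m_ks_k(A_{k+1}-A_k).
\]
The rounding error $e_k=rH_k/H_K-r_k$ is at most $\Delta_k$ and at most $rH_k/H_K$. Moreover $m_k\Delta_k\le r/(kH_K)+e_{k-1}$. Hence
\[
\sum_{k\le K}\frac{m_k^2}{n_k}=\sum_{k\le K}k(m_k\Delta_k)^2
\le\frac{2r^2}{H_K}+\frac{2r}{H_K}\sum_{k\ge2}k\Delta_{k-1}H_{k-1}=O\Big(\frac1{H_K}\Big).
\]
Collecting the coefficient $i_k$ of each $A_k$, we obtain
\[
\sum_{k\le K+1}\frac{i_k^2}{n_k}\le6\sum_{k\le K}\frac{m_k^2}{n_k}+\frac3{n_{K+1}}\to0
\]
uniformly in $s$. So (D4) holds, and Proposition \ref{propDecoy} applies.
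\eop

\subsection{Convergence Results}
We now admit all predictors and all classes. A \emph{sequential model} $\nu$ is a sequence of measurable maps $\nu_t:\calX^t\to\calP$. It may use past inputs but no outputs. We call $\calC$ \emph{nearly discrete} if there is a countable set $\mathcal N$ of sequential models such that
\begin{equation}\label{eqND}
\inf_{\nu\in\mathcal N}\ \limsup_{t\to\infty}\,h\big(\nu_t(x_{1:t}),\mu(x_t)\big)=0
\qquad\text{for all }\mu\in\calC\text{ and all }x_{1:\infty}.
\end{equation}
Every $d$-separable class is nearly discrete.

\begin{Theorem}\label{thEquiv}
For every class $\calC$ the following are equivalent.
\begin{itemize}
\item[(i)] Some predictor satisfies $\inf_t\Expect h_t=0$ for every $\mu\in\calC$ and all fixed inputs.
\item[(ii)] $\calC$ is nearly discrete.
\item[(iii)] Some predictor converges a.s.\ on $\calC$.
\end{itemize}
\end{Theorem}

In particular, if the expected cumulative loss can be made sublinear on fixed inputs, then the individual errors can be made to vanish a.s.\ under every mechanism.

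Call $\calC=\{\mu_\theta:\theta\in\Theta\}$ \emph{continuously parametrized} if $\Theta$ is a Polish space and $\theta\mapsto\mu_\theta(x)$ is continuous for each $x$. For such classes the condition becomes simpler.

\begin{Theorem}\label{thSep}
(a) A continuously parametrized class satisfies the conditions of Theorem \ref{thEquiv} if and only if it is $d$-separable.

(b) A $d$-separable class admits a predictor with $\sum_th_t^2<\infty$ a.s., for every true model and all fixed inputs, if and only if it is countable.
\end{Theorem}

For instance, Gaussian lines with real slopes cannot be learned on $\calX=\RRR$, since different slopes have distance $\sqrt2$. Continuity cannot be dropped from (a). The regression functions $\mathbf 1_{\{a\}}$, $a\in\RRR$, with Gaussian noise form a nonseparable class. It is nearly discrete, as one sees from the zero function and the sequential models that guess $a=x_j$ from time $j$ on.

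Like static MDL, a \emph{static estimator} selects a model $\nu_t^*\in\calC$ from $(x_{<t},y_{<t})$ and predicts with $\nu^*_t(x_t)$.

\begin{Theorem}\label{thStatic}
If $\calC$ is a countable union of $d$-totally bounded sets, then some static estimator converges a.s.\ on $\calC$.
\end{Theorem}

In a linear class the map $\theta\mapsto\mu_\theta$ is Lipschitz for $d$, by (\ref{eqLip}). This gives the counterpart of Theorems \ref{thMain} and \ref{thLines}.

\begin{Cor}\label{corLin}
On every linear class some predictor converges a.s. If $\calH$ is finite-dimensional, in particular for $\Clin$, it can be taken to be a static estimator.
\end{Cor}

\subsection{Prediction with Hellinger Balls}
The convergent predictors treat a whole ball of densities as one hypothesis. The optimization and the weight update in the next lemma are adapted from the Robust Universal Estimator of Appel and Kosoy \cite{AppelKosoy}, who also apply it to balls around a net. We need a version for densities and countably many balls in which the truth may sometimes leave the ball, so we give a full proof. It uses an inequality of Birg\'e for tests between Hellinger balls \cite{Birge} and the bounded transform from $\rho$-estimation \cite{BaraudBirge}. We write $h(p,B)=\inf_{p'\in B}h(p,p')$.

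\begin{Lemma}\label{lemBalls}
Let $\nu^i$, $i\ge1$, be sequential models with radii $\eps_i\in(0,1]$ and weights $w_i>0$, where $\sum_iw_i\le\frac12$. Put $B^i_t=\{p\in\calP:h(p,\nu^i_t(x_{1:t}))\le\eps_i\}$. There is a predictor $\psi$ with the following property. For every true model $\mu$, every mechanism, every $i$ and every $b>0$, with probability at least $1-e^{-b}$,
\begin{equation}\label{eqBalls}
\sum_{t\le n}h^2(\psi_t,B^i_t)\le12\sum_{t\le n}h^2(\mu(x_t),B^i_t)+4\ln w_i^{-1}+4b\qquad\text{for all }n.
\end{equation}
For each $n$ the inequality also holds in expectation, with $b=0$.
\end{Lemma}

\noindent{\em Proof.}
We maintain positive weights $W_i$, $i\ge0$, with sum one. Initially $W_i=w_i$ for $i\ge1$. We describe one step and suppress $t$.

Put $v_0=\sqrt{p_0}$, and $v_i=\sqrt{\nu^i}$ for $i\ge1$. These are unit vectors in $L^2(\calY)$. Write $\eps_i=2\sin(\delta_i/2)$ with $0<\delta_i\le\pi/3$, so that $B^i=\{p:\ip{\sqrt p}{v_i}\ge\cos\delta_i\}$. On $[0,1]$ define
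\[
\varphi_0(c)=c,\qquad \varphi_i(c)=\cos\big((\arccos c-\delta_i)_+\big)\quad(i\ge1).
\]
With $\alpha=\arccos c$, the derivative $\varphi_i'(c)$ equals $\sin(\alpha-\delta_i)/\sin\alpha$ if $\alpha>\delta_i$, and zero otherwise. It is continuous, nonincreasing in $c$, and lies in $[0,1]$. Hence
\[
F(u)=\sum_{i\ge0}W_i\varphi_i(\ip u{v_i})
\]
is concave and weakly continuous on the weakly compact convex set $\{u\ge0:\|u\|\le1\}$.

Let $u$ be a maximizer, and put $c_i=\ip u{v_i}$, $\kappa_i=\varphi'_i(c_i)$ and $G=\sum_iW_i\kappa_iv_i$. We have $G\ge W_0v_0>0$. Differentiating $F$ at $u$ towards $G/\|G\|$ gives $\ip Gu\ge\|G\|$, so $u=G/\|G\|$. The maximizers thus form a convex subset of the unit sphere, and there is only one. By the measurable maximum theorem it depends measurably on the data.

We predict $\psi=u^2$. After observing $y$, we multiply $W_i$ by
\[
m_i(y)=1+\frac{\kappa_i}2\Big(\frac{v_i(y)}{u(y)}-c_i\Big)\ \ge\ \frac12 .
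\]
The weights still sum to one, because $\sum_iW_i\kappa_i(v_i/u-c_i)=\|G\|-\ip Gu=0$. (On the null set where $G(y)=\infty$, we leave them unchanged.) We claim that for every density $f$ and every $i\ge1$,
\begin{equation}\label{eqStep}
\int\frac f{m_i}\le1-\tfrac14h^2(\psi,B^i)+3h^2(f,B^i).
\end{equation}

Drop the index $i$, and put $\alpha=\arccos\ip uv$ and $\beta=\alpha-\delta$. If $\beta\le0$, then $m=1$ and $\psi\in B$, so (\ref{eqStep}) holds. Otherwise let
\[
q=\frac{u\sin\delta+v\sin\beta}{\sin\alpha}.
\]
This is a positive unit vector with $\ip qu=\cos\beta$ and $\ip qv=\cos\delta$. In particular $q^2\in B$. Put $r=q/u$ and $g=(r-1)/(r+1)$, so that $|g|\le1$. Since $m=1+\frac12(r-\cos\beta)\ge\frac12(1+r)$, we have
\[
1/m\le1-g\qquad\text{and}\qquad(1-g)^2\le1/r .
\]
Let $p\in B$. By the Cauchy--Schwarz inequality, $\cos^2\delta\le\ip{\sqrt p}v^2\le\ip qv\int pv/q$. Hence $\int pv/q\ge\cos\delta$, and
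\[
\int\frac pr=\frac{\sin\alpha-\sin\beta\int pv/q}{\sin\delta}\le\frac{\sin\alpha-\sin\beta\cos\delta}{\sin\delta}=\cos\beta .
\]
It follows that
\[
\int\big(g-\tfrac12g^2\big)p\ge\tfrac12(1-\cos\beta)=\tfrac14\|u-q\|^2\ge\tfrac14h^2(\psi,B).
\]
With $e=\sqrt f-\sqrt p$ we have
\[
gf=gp+2g\sqrt p\,e+ge^2\ge\big(g-\tfrac12g^2\big)p-3e^2 .
\]
Integrating and optimizing over $p\in B$ proves (\ref{eqStep}).

Let $W_{i,n}$ be the weight after $n$ updates, and put $D_t=\frac14h^2(\psi_t,B^i_t)-3h^2(\mu(x_t),B^i_t)$. By (\ref{eqStep}) and $1-D_t\le e^{-D_t}$, the process
\[
Z_n=\frac{w_i}{W_{i,n}}\exp\sum_{t\le n}D_t
\]
is a positive supermartingale with $Z_0=1$. Since $W_{i,n}\le1$, we have $\sum_{t\le n}D_t\le\ln w_i^{-1}+\ln Z_n$. The two assertions follow from the inequalities of Ville and Jensen.
\eop

As an illustration, take a countable class with prior $(w_\nu)$, such as the rational lines on $[-1,1]$. For $k\ge1$, give the ball of radius $2^{-k}$ around $\nu$ the weight $w_\nu/(2k(k+1))$. Then every $\mu$ with $d(\mu,\nu)\le2^{-k}$ satisfies
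\begin{equation}\label{eqTol}
\sum_{t=1}^\infty\Expect\,(h_t-2^{1-k})_+^2\le4\ln\frac{2k(k+1)}{w_\nu}.
\end{equation}
This finite bound takes the place of (\ref{eqBayes}) when the truth lies only in the closure of the countable class.

\subsection{Proof of Theorem \ref{thEquiv}}
By dominated convergence, (iii) implies (i).

Assume (ii). Apply Lemma \ref{lemBalls} to all pairs of a model $\nu\in\mathcal N$ and a radius $2^{-k}$, with any admissible weights. Letting $b\to\infty$, we see that a.s., simultaneously for all $i$,
\[
\sum_th^2(\mu(x_t),B^i_t)<\infty\qquad\Longrightarrow\qquad\sum_th^2(\psi_t,B^i_t)<\infty .
\]
Fix such an outcome and fix $k$. Applying (\ref{eqND}) to the realized inputs gives an index $i$ of radius $2^{-k}$ such that $\mu(x_t)\in B^i_t$ for all large $t$. Then $h(\psi_t,B^i_t)\to0$, and so $\limsup_th_t\le2^{1-k}$. This proves (iii).

Now let $\psi$ satisfy (i). We derive (ii) by running $\psi$ on simulated outputs. The argument is a noisy version of the locking sequences of \cite{Blum} and of the expert construction of \cite{BPS}. For inputs $x_{1:k+1}$ and densities $q_{1:k}$, define
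\begin{equation}\label{eqEll}
\ell(p)=\Expect\,h\big(\psi(x_{1:k+1},y_{1:k}),p\big),\qquad y_j\sim q_j\text{ independently}.
\end{equation}
The triangle inequality gives
\begin{equation}\label{eqTri}
|\ell(p)-\ell(p')|\le h(p,p')\le\ell(p)+\ell(p').
\end{equation}
If the outputs come from $\mu$ instead, then by the total variation bound
\begin{equation}\label{eqSim}
\Expect h_{k+1}\ge\ell(\mu(x_{k+1}))-\sqrt2\sum_{j\le k}h(q_j,\mu(x_j)).
\end{equation}

Fix an enumerated countable dense set $\mathcal D\subset\calP$. A \emph{record} consists of a rational $\eps>0$, times $0=t_0<t_1<\dots<t_k$ with $k\ge0$, and densities $q_1,\dots,q_k\in\mathcal D$. There are countably many records, and each defines a sequential model as follows. At a time $t>t_k$, form $\ell$ from the inputs $(x_{t_1},\dots,x_{t_k},x_t)$ and the densities $q_{1:k}$. Output the first $p\in\mathcal D$ with $\ell(p)<\eps$. If there is none, or if $t\le t_k$, output $p_0$. This rule is measurable by Fubini's theorem. Let $\mathcal N$ be the set of these models.

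Suppose that for some $\mu\in\calC$, some $x_{1:\infty}$ and some rational $\eps>0$, the infimum in (\ref{eqND}) exceeds $2\eps$. Start from the record with this $\eps$ and $k=0$, and extend it repeatedly. Given the record of length $k$, choose $t=t_{k+1}>t_k$ at which its model is more than $2\eps$ away from $\mu(x_t)$. Then
\[
\ell(\mu(x_t))\ge\eps .
\]
For otherwise, by (\ref{eqTri}), some $p\in\mathcal D$ would have $\ell(p)<\eps$, and every such $p$ would be within $2\eps$ of $\mu(x_t)$. Choose $q_{k+1}\in\mathcal D$ within $\eps2^{-k-3}$ of $\mu(x_t)$, and continue.

On the fixed inputs $x_{t_1},x_{t_2},\dots$ with true model $\mu$, inequality (\ref{eqSim}) now gives $\Expect h_{k+1}\ge\eps-\sqrt2\,\eps/4$ for all $k\ge0$. This contradicts (i).
\eop

\subsection{Proof of Theorem \ref{thSep}}
(a) A separable class is nearly discrete. For the converse we use an exhaustion argument familiar from the theory of fragmentability \cite{Namioka}. Suppose that $\calC$ is not separable. Then for some $\eps>0$, the space $\Theta$ is not a countable union of sets of $d$-diameter at most $\eps$. Delete from $\Theta$ all open sets which are such unions. By the Lindel\"of property, the deleted set is itself such a union. Hence the remainder $\Theta'$ is closed and nonempty, and each nonempty relatively open subset of $\Theta'$ has $d$-diameter greater than $\eps$.

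Given any predictor, we construct inputs $x_t$, densities $q_t$ and nonempty relatively open sets $U_t\subset\Theta'$, starting with $U_0=\Theta'$. At step $t$, choose two parameters in $U_{t-1}$ and an input $x_t$ at which their densities are more than $\eps$ apart. Form $\ell$ from $x_{1:t}$ and $q_{<t}$ as in (\ref{eqEll}). By (\ref{eqTri}), one of the two densities has $\ell\ge\eps/2$, and we call it $q_t$. Let $U_t$ be a neighborhood of the corresponding parameter whose closure lies in $U_{t-1}$, whose diameter in a fixed complete metric on $\Theta$ is at most $2^{-t}$, and on which
\[
h(\mu_\theta(x_t),q_t)\le\eps2^{-t-3}.
\]
Take the point of $\bigcap_tU_t$ as the true parameter. By (\ref{eqTri}) and (\ref{eqSim}), $\Expect h_t\ge\eps/2-\sqrt2\,\eps/8>\eps/4$ for all $t$. So condition (i) of Theorem \ref{thEquiv} fails.

(b) For countable classes use (\ref{eqBayes}). Conversely, let $\calC$ be separable and let $\psi$ be a predictor as in the statement. For each pair $\nu,\nu'$ in a countable dense subset of $\calC$, choose an input $x$ with $h(\nu(x),\nu'(x))\ge d(\nu,\nu')/2$. By approximation, any two distinct members of $\calC$ differ at one of these inputs. Fix an input sequence in which each of them occurs infinitely often. By the law of large numbers, the laws $P_\mu$ of the output sequence, $\mu\in\calC$, are pairwise singular.

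Let $Q$ be the law with conditional densities $(1-2^{-t})\psi_t+2^{-t}p_0$. These are positive, and their squared distance from $\psi_t$ is at most $2^{1-t}$. So (\ref{eqKLS}) gives $P_\mu\ll Q$ for every $\mu\in\calC$. But one probability measure dominates only countably many pairwise singular ones.
\eop

\subsection{Proof of Theorem \ref{thStatic}}
Write $\calC=\bigcup_{j\ge1}\calC_j$ with $\calC_j$ nonempty and totally bounded. For $k\ge1$ let $N_{jk}\subset\calC_j$ be a finite $2^{-k}$-net. Give each ball of radius $2^{-k}$ with center in $N_{jk}$ the weight $w_{jk}=2^{-1-j-k}/|N_{jk}|$, and let $\psi$ be the predictor of Lemma \ref{lemBalls}. For $\nu\in\calC_j$ define the score
\[
S_t(j,\nu)=j+\sup_{k\ge1}\Big[\sum_{l<t}\big(h(\psi_l,\nu(x_l))-2^{1-k}\big)_+^2-8\ln w_{jk}^{-1}\Big]_+ .
\]
Enumerate the pairs $(j,\nu)$ with $\nu\in\bigcup_kN_{jk}$. Let $(j_t,\nu^*_t)$ be the first pair whose score is within $1$ of the infimum over these pairs.

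Let $\mu\in\calC_j$ be the true model. For each $k$, one of the balls centered in $N_{jk}$ contains $\mu(x)$ for all $x$. Apply (\ref{eqBalls}) to it with $b=b'+\ln w_{jk}^{-1}$, and take a union bound over $k$. This gives $\sup_tS_t(j,\mu)\le j+4b'$ with probability at least $1-e^{-b'}$. Thus $\sup_tS_t(j,\mu)<\infty$ a.s., which implies $h(\psi_t,\mu(x_t))\to0$. For fixed $t$ the score is $d$-continuous in $\nu$, so the infimum is at most $S_t(j,\mu)$. Hence the selected scores are a.s.\ bounded, and so is $j_t$.

Suppose that $h(\psi_t,\nu_t^*(x_t))>4\cdot2^{-k}$ for infinitely many $t$. By total boundedness, infinitely many of these times have the same $j_t$ and have $\nu^*_t$ in a common set of diameter at most $2^{-k}$. For any two such times $l<t$ we get $h(\psi_l,\nu^*_t(x_l))>3\cdot2^{-k}$. So time $l$ adds at least $4^{-k}$ to the $k$th sum in $S_t(j_t,\nu_t^*)$. The selected scores are then unbounded, a contradiction. Therefore $h(\psi_t,\nu^*_t(x_t))\to0$ a.s., and the triangle inequality completes the proof.
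\eop

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Classification}\label{secClass}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Now let $\calY$ be finite, with counting measure, and let $p_0$ be uniform. For $\calY=\{0,1\}$, the role of the Gaussian family is taken by the logistic family $p_z(1)=e^z/(1+e^z)$.

\begin{Theorem}\label{thClass}
Theorems \ref{thEquiv}, \ref{thSep} and \ref{thStatic} hold for every finite label set. Theorems \ref{thMain} and \ref{thLines} and Corollary \ref{corLin} hold for the logistic family. In particular, for logistic classification on $[-1,1]$ with a real slope and intercept, some static estimator converges a.s., but no likelihood-based predictor converges even in probability.
\end{Theorem}

\noindent{\em Proof.}
The proofs of Lemma \ref{lemBalls} and Theorems \ref{thEquiv}--\ref{thStatic} used only that $L^2(\calY)$ is separable and that $p_0>0$. This gives the first assertion.

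For the logistic family, (P1) holds with $\Lambda(z)=\ln\frac{1+e^z}2$. Property (P2) was used only for the shifts $bI_l$ in Proposition \ref{propDecoy}. These are now integers, which is why (D4) asks for integer coefficients. It remains to verify (P2) for integer shifts.

Put $\pi=p_z(1)$, and let $f$ and $f^+$ be the binomial probability functions with success probability $\pi$ and with $n$ and $n+1$ trials. Then
\[
f(i)-f(i-1)=f^+(i)\,\frac{(n+1)\pi-i}{(n+1)\pi(1-\pi)},\qquad f^+(i)\le f(i)+f(i-1).
\]
Consequently
\[
\sum_{i=0}^{n+1}\Big(\sqrt{f(i)}-\sqrt{f(i-1)}\Big)^2\le\sum_{i=0}^{n+1}\frac{(f(i)-f(i-1))^2}{f^+(i)}=\frac1{(n+1)\pi(1-\pi)} .
\]
For bounded $z$, the probability $\pi$ stays away from $0$ and $1$. The triangle inequality now gives (P2) for every integer $j$.
\eop

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion and Conclusions}\label{secConc}
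%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We can now say how restrictive the discreteness assumption of \cite{PH} is. Among separable classes, it is necessary for a finite total Hellinger loss, whatever the predictor. In the linear models of Theorem \ref{thMain}, it is necessary even for the convergence of likelihood-based predictions, unless the parameters lie on one line. On the other hand, every class that can be learned at all can be learned from a countable set of sequential models, once each model is surrounded by Hellinger balls.

The negative results say that a sufficient statistic can lose what is needed for consistency. There is no contradiction in this. For each single mechanism, $(x_{1:t},T_t)$ is sufficient for $\theta$. But the conditional law of the data given this statistic depends on the mechanism, which the learner does not know. A learner who keeps the individual outputs can converge without this knowledge.

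The scope of these results should be kept in mind. The mechanism of Proposition \ref{propDecoy} is adaptive and tailored to $\theta_0$, and the errors it causes are rare, although their size does not decrease. This is compatible with the logarithmic cumulative bounds for Bayes with a smooth prior. Also, the theorems concern the likelihood of the linear family. They do not exclude a convergent Bayes mixture over a larger, nonlinear class, whose likelihood retains more of the data.

Several questions remain. We have not determined which classes admit a convergent static estimator, nor which nonlinear classes admit a convergent Bayes mixture. Finally, the predictor of Lemma \ref{lemBalls} optimizes over all balls at each step. It would be useful to attain a bound like (\ref{eqTol}) for general classes at a cost comparable to that of computing one MDL estimate.

\end{document}
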